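# Certifying Optimal Choice Model Trees: Exact Limits of Cross-Set Propagation under AIC and BIC

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact estimation of a choice model tree must rule out every competing segmentation, and each candidate leaf poses its own multinomial logit estimation problem. Cross-set propagation avoids some of these problems by bounding one leaf with fits computed on other customer subsets. We ask how much fitting it can avoid and find that the information criterion determines the answer. For depth $D$, $B$ bins per feature, $N$ customers, and leaves with many more than $\log N$ parameters, we prove matching bounds on the number of passes over the data. The optimal exponent solves a problem of covering by simplices. Under AIC, nested and disjoint propagation needs $B^D$ passes up to logarithmic factors, as enumeration does. Fractional aggregation of overlapping subsets, the strongest rule valid for all leaf models, saves a polynomial factor exactly when $N$ is polynomially smaller than $B^D$. For larger samples, the exponent drops from $D$ to $D^2/(D+1)$ as the penalty crosses $1+1/(2^{D+1}-2)$ times that of AIC. Under BIC and for $D\ge2$, the optimal number of passes is $\exp\{(c+o(1))(\log N)^{1-1/D}\}$ with an explicit $c$. The lower bounds hold in a homogeneous market, and an always exact algorithm attains them whenever demand follows a tree with distinct segments.

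## 1. Introduction

A firm that tailors a menu of prices to customer features needs a rule that assigns customers to segments and a demand model for each segment. A choice model tree supplies both. It routes customers through a few threshold tests and describes the choices in each leaf by a multinomial logit (MNL) model (Mišić 2016, Aouad et al. 2023).

Zhang et al. (2026) showed how to estimate such a tree exactly. With depth $D$ and $B$ bins per feature, their dynamic program faces on the order of $B^D$ candidate leaves. It avoids many fits through *cross-set propagation*: the fitted cost of a leaf is at least the total cost of any disjoint subsets of it. In their depth-four experiments, the share of leaves dismissed without fitting rises from 22.7% to 60.8% as $B$ grows from 5 to 15. Their complexity bound, however, is that of enumeration.

How much fitting can propagation avoid if the subsets and the rule for combining them are chosen as well as possible? We show that the answer depends sharply on the penalty per leaf. Zhang et al. use BIC in their computational study and AIC in their airline deployment. This choice is usually made on statistical grounds, but it also sets the exponent of the computation.

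The reason is overfitting. A fit with $N_0$ parameters beats the true model by about $N_0/2$ in log-likelihood, however large its sample. A bound assembled from several fits loses this amount once per fit, and it prunes a competing tree only if that tree's extra penalty covers the loss. The penalty therefore limits the number of fits in a bound. This in turn limits how widely each fit can be reused.

### 1.1 Contributions

We obtain three groups of results.

- **The strongest propagation rule.** Fractional aggregation of overlapping subsets dominates every rule that is valid for all leaf models (Proposition 1). Even this rule saves only a constant factor in a homogeneous market if all fitted sets are candidate leaves, as in the existing algorithm (Proposition 2). Larger savings require fitting sets that can never be leaves.

- **Matching bounds across penalties.** We express the necessary work through a covering problem that involves only the depth, the penalty, and $\log N/\log B$. The lower bound allows overlapping sets of arbitrary shape. A matching algorithm is exact on every dataset and attains the bound without knowing the true segmentation (Theorem 1).

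- **A phase transition just above AIC.** We locate the penalty at which disjoint aggregation first saves a polynomial factor and show when overlap helps below it (Corollary 1). Under BIC, we find a subpolynomial rate and its leading constant (Corollary 2).

**Table 1.** Optimal number of passes $W$ for $D\ge2$ and $N=\lceil B^\nu\rceil$, ignoring polylogarithmic factors.

| Fitted sets and rule | AIC | BIC |
|---|---|---|
| Candidate leaves, either rule | $B^D$ | $B^D$ |
| Auxiliary sets, disjoint rule | $B^D$ | $\log W\asymp(\log N)^{1-1/D}$ |
| Auxiliary sets, fractional rule | $B^D$ if $\nu\ge D$; at most $B^{D-\min\{1/2,\,1-\nu/D\}}$ otherwise | $\log W\sim c(\log N)^{1-1/D}$ |

### 1.2 Related Literature

The analysis connects exact tree search with the complexity of range searching.

**Optimal Trees and Segmentation.** Exact tree algorithms routinely transfer bounds between similar datasets (Demirović et al. 2022, Brita et al. 2025). Mazumder et al. (2022) strengthen such bounds by separately fitting the observations between two thresholds. In changepoint detection, Killick et al. (2012) prune through the superadditivity of fitted costs. Qian et al. (2023) reuse a small family of proxy fits and obtain statistical guarantees rather than exact optimality. The closest work is Zhang et al. (2026), whose Proposition 3 gives the nested and disjoint rules studied here. To our knowledge, no earlier result determines the fitting that these rules require as a function of the penalty.

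**Range Searching and Likelihood Theory.** Assembling a box from stored subsets is the semigroup model of range searching (Fredman 1981, Yao 1985, Chazelle 1990). We borrow from that literature the use of dyadic decompositions and the idea of testing a random query at many distances from its corner. Our problem calls for the exact exponent when the number of terms is bounded and their weights may be fractional. We have not found this exponent in earlier work.

Two other ingredients are classical. The fractional bound is the totally balanced cover of cooperative game theory (Shapley and Shubik 1969). The overfit of $N_0/2$ is the phenomenon of Wilks (1938), extended to growing dimension by Portnoy (1988). We prove the uniform version that our sets require.

### 1.3 Organization

Section 2 defines the model and the work of a certificate. Section 3 identifies the strongest rule and the limit that overfitting places on it. Section 4 gives the matching bounds and their consequences, and Section 5 concludes. The appendices contain the construction of the auxiliary sets and all proofs.

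## 2. Model and Problem Formulation

### 2.1 Choice Model Trees with MNL Leaves

We use the estimation problem of Zhang et al. (2026) with numerical features. Customer $i\in\{1,\dots,N\}$ has features $x_i\in[0,1]^F$, sees prices $p_{i1},\dots,p_{iJ}$, and chooses $y_i\in\{0,\dots,J\}$. A leaf has $N_0=2J+F$ parameters $\theta=(\alpha,\beta,\gamma)$ in a polytope $\Theta$. Its utilities, probabilities, and losses are
$$
u_{i0}=0,\quad u_{ij}=\alpha_j+\beta^\top x_i-\gamma_jp_{ij},\qquad
\pi_{ij}(\theta)=\frac{e^{u_{ij}}}{\sum_{j'=0}^Je^{u_{ij'}}},\qquad
\ell_i(\theta)=-\log\pi_{i,y_i}(\theta).
$$
For a set $E$ of observations, let $\mathcal L_E=\sum_{i\in E}\ell_i$ and $V(E)=\min_\Theta\mathcal L_E$. To *fit* $E$ is to compute $V(E)$ and a minimizer.

Thresholds are multiples of $1/B$. A *grid box* is a box with such endpoints, and we identify a box with the observations in it. A tree $T$ is *feasible* if it has depth at most $D$ and every leaf contains at least $\eta N$ observations. The estimation problem is
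$$
\mathrm{OPT}=\min_{T\text{ feasible}}\ \sum_{S\in T}\{V(S)+\lambda N_0\},\tag{1}
$$
where $S$ ranges over the leaves. AIC corresponds to $\lambda=1$ and BIC to $\lambda=\frac12\log N$.

### 2.2 Sampling Model

Fix $D\le F$, $\eta\in(0,2^{-D})$, $\nu>1$, and a constant $A\ge1$. Let $B=2^n$, $N=\lceil B^\nu\rceil$, and $1\le\lambda\le\log N$. "With high probability" means with probability tending to one as $n\to\infty$. Observations are independent and satisfy the following conditions.

- **(A1)** Features are uniform on $[0,1]^F$. Prices are independent of the features and of one another. Each product's price is uniform on a subinterval of $[0,A]$ of length at least $1/A$.
- **(A2)** We have $\log N=o(N_0)$ and $N_0\le(\log N)^A$. On $\Theta$, $\|\theta\|_\infty\le A\log N_0$ and $\gamma_j\ge1/A$.
- **(A3)** Choices follow a true tree of depth at most $D$ whose leaves, the *segments*, are grid boxes of volume at least $\eta+1/A$. The set $\Theta$ contains the sup-norm ball of radius $N_0^{-A}$ around each true parameter. The vectors $\gamma$ of different segments are at sup-norm distance at least $N_0^{-A}$.

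The market is *homogeneous* if it has one segment. Condition (A2) describes leaves with many products, where fitting is expensive. The range of $\eta$ includes the value $0.05$ that Zhang et al. use at depths three and four.

### 2.3 Certificates and Work

Let $\mathcal C$ be a family of nonempty fitted sets. For weights $w_E$, write $w(i)=\sum_{E\ni i}w_E$. The *fractional rule* bounds a target $S$ by
$$
\underline V(S)=\max\Big\{\sum_{E\in\mathcal C}w_EV(E):\ w\ge0,\ \ w(i)\le\mathbb I\{i\in S\}\text{ for all }i\Big\}.\tag{2}
$$
The *disjoint rule* adds the restriction $w_E\in\{0,1\}$. It contains every composition of the superset inheritance and disjoint-set aggregation rules of Zhang et al.

Under either rule, $\mathcal C$ is a *certificate* if it contains the leaves of an optimal tree and
$$
\sum_{S\in T}\{\underline V(S)+\lambda N_0\}\ge\mathrm{OPT}\quad\text{for every feasible }T.\tag{3}
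$$
Its *work* is the number of passes over the data,
$$
W(\mathcal C)=\frac1N\sum_{E\in\mathcal C}|E|.
$$
Enumeration has work $O(B^D)$. Work counts fitting only, and excludes the Bellman recursion and the evaluation of (2). Each set is charged once, so our lower bounds hold even if every fit stops after one likelihood evaluation.

Fitted sets are drawn from a *catalog*. This is a family $\mathcal K$ of nonempty sets that is determined by $(x_1,\dots,x_N)$ and satisfies $\log|\mathcal K|=o(N_0)$. Polynomially many sets of arbitrary shape are thus allowed. The selection from the catalog may use all the data. We always include the nonempty grid boxes in $\mathcal K$.

## 3. Limits of Cross-Set Propagation

We first show that the fractional rule cannot be improved without using the form of the leaf model. We then bound the weight that a certificate can spend.

### 3.1 The Strongest Propagation Rule

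Call any nonempty closed set of loss vectors $(\ell_i)\in\mathbb R_+^N$ a *leaf model*, with $V(E)$ the minimum of $\sum_{i\in E}\ell_i$ over that set.

**Proposition 1 (Completeness).** *For every leaf model, $\underline V(S)\le V(S)$, with equality if $S\in\mathcal C$. Moreover, the model has an enlargement in which the cost of every set $S$ equals its fractional bound $\underline V(S)$.*

Consider an algorithm that learns about the leaf model only through fits, is correct for all leaf models, and returns a fitted tree. Its fits remain valid in the enlarged model, so they must form a fractional certificate.

The algorithm of Zhang et al. produces a disjoint certificate, namely the sets on which it starts a fit. Every bound it uses remains valid when leaf costs are replaced by their disjoint bounds from these sets. Its correctness argument then gives (3).

### 3.2 Overfitting and the Weight Budget

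Let $\ell_i^0$ be the loss under the true tree, and put
$$
\mathcal L_E^0=\sum_{i\in E}\ell_i^0,\qquad G(E)=\mathcal L_E^0-V(E).
$$
Let $\operatorname{mix}(E)$ be the second largest number of observations that $E$ takes from one segment. Call $E$ *pure* if it lies in one segment, in which case $\operatorname{mix}(E)=0$.

**Lemma 1 (Uniform overfitting).** *Fix a catalog and $\delta\in(0,1)$. There are $\kappa,m=(\log N)^{O(1)}$ such that, with high probability, every catalog set $E$ satisfies the following.*

1. *$G(E)\le\kappa-\operatorname{mix}(E)/\kappa$.*
2. *If $E$ is pure, then $G(E)\ge1/(\kappa|E|)$.*
3. *If $E$ is pure and $|E|\ge m$, then $|G(E)-N_0/2|\le\delta N_0/2$.*

The third part charges every large set the same amount. The second prevents a certificate from avoiding this charge by using many tiny sets.

**Lemma 2 (Weight budget).** *In a homogeneous market, the following holds with high probability under either rule. Take any certificate from the catalog and any feasible tree with $K$ leaves. Let $w$ collect optimal weights in (2) for these leaves, omitting sets with fewer than $m$ observations. Then*
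$$
\sum_Ew_E\le\frac{1+\delta}{1-\delta}\{1+2\lambda(K-1)\},
\qquad
\sum_{i=1}^N\{1-w(i)\}\le(\log N)^{O(1)}.\tag{4}
$$

Every competing tree must therefore be assembled almost exactly from sets of limited total weight. The second inequality alone rules out large savings from candidate leaves.

**Proposition 2 (Candidate leaves).** *In a homogeneous market, with high probability, every certificate consisting of grid boxes with at least $\eta N$ observations has work $\Omega(B^D)$. This holds under either rule.*

In such a market, the existing algorithm saves at most a constant factor in work, under BIC as well as AIC.

## 4. The Exact Work of Certification

### 4.1 A Covering Problem

For a full tree of depth $d$, Lemma 2 allows an average weight per leaf of about
$$
b_d(\lambda)=\frac{1+2\lambda(2^d-1)}{2^d}=2\lambda-(2\lambda-1)2^{-d}.
$$

To see what this weight can achieve, give an observation the scale vector $z$ if it lies at distance $B^{-z_f}$ from face $f$ of its leaf. Write $|z|$ for the sum of the coordinates. About a fraction $B^{-|z|}$ of the data has scale $z$, so the populated scales form
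$$
P_d=\{z\in[0,1]^d:|z|\le\nu\}.
$$
A set that stays $B^{-M_f}$ away from face $f$ can be reused when that threshold moves by a similar amount. About $B^{|M|}$ versions of it then serve all thresholds. Including scale $z$ in every version costs $B^{|M|-|z|}$ passes. With work $B^s$, one set can thus serve the scales in the simplex
$$
\Delta(M,s)=\{z:z\le M,\ |M-z|\le s\}.
$$

We call this simplex a *tile* of size $s$ with anchor $M\in[0,1]^d$. A *cover* of $P_d$ is a finite family of tiles of equal size, with nonnegative weights, that gives every point of $P_d$ weight at least one. Let $s_d(b)$ be the infimum of the sizes of covers with total weight at most $b$. For $\lambda\ge1/2$, define
$$
e(\lambda)=\max_{1\le d\le D}s_d\big(b_d(\lambda)\big).\tag{5}
$$
Define $e^{\mathrm{dis}}(\lambda)$ in the same way using *integral* covers, whose weights all equal one.

### 4.2 The Algorithm and Matching Bounds

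Appendix A converts a cover into auxiliary sets, called *pieces*, for a box $S$ inside a box $R$. The algorithm uses covers for the penalty $(1-\varepsilon)\lambda$ and skips sets that are empty or already fitted.

**Algorithm 1 (Certification with auxiliary fits).**

1. Fit every grid box whose sides are dyadic intervals or unions of two adjacent grid intervals. Let $T_1$ minimize the left side of (3).
2. Fit every box $R$ that is a union of leaves of $T_1$. For each such $R$, fit the pieces of every grid box $S\subsetneq R$ that has all sides at least $\eta/2$ and is cut from $R$ by at most $D$ thresholds.
3. Find a feasible tree that minimizes the left side of (3). Return it if all its leaves have been fitted. Otherwise, fit them and repeat this step.

**Theorem 1 (Work of certification).** *Fix $\varepsilon\in(0,1/2)$ and use the fractional rule.*

*(i) Suppose (A1)–(A3) hold and the market is homogeneous. For any catalog, with high probability, every certificate drawn from it satisfies*
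$$
W\ge B^{e((1+\varepsilon)\lambda)}\big/(\log N)^{O(1)}.
$$

*(ii) Algorithm 1 uses a catalog of size $N^{O(1)}$ and solves (1) on every dataset. Under (A1)–(A3), with high probability, it returns the true segmentation with*
$$
W\le B^{e((1-\varepsilon)\lambda)}(\log N)^{O(1)}.
$$

*Both statements hold for the disjoint rule with $e^{\mathrm{dis}}$ in place of $e$.*

The function $e$ is nonincreasing. It is therefore the exact exponent of the worst-case work at all but countably many fixed penalties. For example, $e(\lambda)=1/\lfloor\lambda+1/2\rfloor$ at depth one. The theorem also shows that a homogeneous market has the largest exponent among those satisfying (A3). Step 1 finds the true boundaries in polylogarithmically many passes, and the remaining work proves that no further split is worthwhile.

### 4.3 AIC and BIC

The budget $b_D(\lambda)$ equals two at
$$
\lambda_D=1+\frac1{2^{D+1}-2},
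$$
which lies just above AIC. In the next two results, "necessary" and "sufficient" refer to parts (i) and (ii) of Theorem 1.

**Corollary 1 (Phase transition near AIC).** *For fixed $\lambda$, the following hold up to polylogarithmic factors.*

1. *If $1\le\lambda<\lambda_D$, work $B^D$ is necessary under the disjoint rule. It is also necessary under the fractional rule if $\nu\ge D$.*
2. *If $\lambda\ge1$ and $\nu<D$, work $B^{D-\min\{1/2,\,1-\nu/D\}}$ is sufficient under the fractional rule.*
3. *If $\nu\ge D$ and $2<b_D(\lambda)<2+1/D$, work $B^{D^2/(D+1)}$ is necessary and sufficient under both rules.*

At depth three with $\nu\ge3$, raising the penalty just above $15/14$ times AIC lowers the work from $B^3$ to $B^{9/4}$.

The advantage of overlap is visible at depth two. Let $S_1$ and $S_2$ be obtained from a leaf $S$ by rounding its first or its second threshold inward. Let $S_3$ be the union of the two strips removed. If the small corner common to the strips is empty, every observation of $S$ lies in exactly two of these sets, so
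$$
V(S)\ge\tfrac12\{V(S_1)+V(S_2)+V(S_3)\}.
$$
The first two sets are reusable and the third is thin. Their weight of $3/2$ fits within the AIC budget $b_2(1)=7/4$, whereas two disjoint sets would exceed it.

**Corollary 2 (Large penalties and BIC).** *As $\lambda\to\infty$,*
$$
e(\lambda)\sim\left\{\frac{D!\operatorname{vol}(P_D)}{2\lambda(1-2^{-D})}\right\}^{1/D},
\qquad e^{\mathrm{dis}}(\lambda)\asymp\lambda^{-1/D}.
$$
*Under BIC with $D\ge2$, the necessary and sufficient work of the fractional rule is*
$$
\exp\big\{(c+o(1))(\log N)^{1-1/D}\big\},
\qquad c=\frac1\nu\left\{\frac{D!\operatorname{vol}(P_D)}{1-2^{-D}}\right\}^{1/D}.
$$
*For the disjoint rule, the logarithm of the optimal work has the same order.*

Under BIC, auxiliary fits thus reduce the $\Omega(B^D)$ passes of Proposition 2 to $B^{o(1)}$. For $D\ge2$, no catalog reduces them to a power of $\log N$.

## 5. Conclusions

This paper determines how much estimation cross-set propagation can save. Overfitting turns the penalty into a budget for combining fits, and a covering problem turns that budget into work. AIC lies just below the penalty at which disjoint aggregation begins to save a polynomial factor. BIC permits subpolynomial work, provided that the search fits sets that are not candidate leaves.

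The results are asymptotic and require $N_0/\log N\to\infty$. The lower bounds concern fitted costs of catalog sets. They do not cover methods that combine gradients or Hessians across sets, or that build unrestricted subsets by inspecting the choices. The work bound for Algorithm 1 assumes that demand follows a tree, although its correctness does not. The optimal work for fixed leaf dimension, and for demand that varies smoothly with the features, remains open.

# Appendices

Throughout, $r=\lceil C\log\log N\rceil$ for a sufficiently large constant $C$. Thus $2^r$ is polylogarithmic and exceeds any polylogarithmic quantity fixed beforehand.

## A. Construction of the Pieces

### A.1 Layers and Blocks

Let $S\subsetneq R$ be as in Step 2. The *faces* of $S$ are the $d\le D$ nonredundant constraints that cut it from $R$. Their features and directions form its *pattern*. Fix an integer $k_0$ with $2^{1-k_0}\le\eta/8$. For a face $x_f\le t$, put
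$$
t^{(k_0-1)}=-\infty,\qquad t^{(k)}=(\lfloor2^kt\rfloor-1)2^{-k}\quad(k_0\le k<n),\qquad t^{(n)}=t.
$$
Its *layer* $k$ is $\{t^{(k-1)}<x_f\le t^{(k)}\}$. For $k>k_0$, this layer has width between $2^{-k}$ and $3\cdot2^{-k}$ and lies within $2^{2-k}\le\eta/8$ of the face. Faces $x_f>t$ are treated by reflection.

For $k\in\{k_0,\dots,n\}^d$, *block* $k$ is the part of $R$ that lies in layer $k_a$ of every face $a$. The blocks partition $S$. If two faces on the same feature both have level above $k_0$, the block has volume zero. Otherwise, its volume is of order $2^{-|k|}$. Call $k$ *retained* if its block has positive volume and $|k|\le\nu n+r$. This property depends only on the pattern.

### A.2 From a Cover to Pieces

Let $\lambda'=(1-\varepsilon)\lambda$ and $s=e(\lambda')+1/n$. The following choices are made once for each pattern.

**Copies.** Take a cover of $P_d$ of size $s$ and weight at most $b_d(\lambda')$. Round its anchors down to multiples of $1/n$, which removes no point of $n^{-1}\mathbb Z^d$ from any tile. Merge equal tiles, leaving at most $(n+1)^d$. Round the weights up to multiples of $1/q$, where $q=(n+1)^{d+1}$, and replace each tile by *copies* of weight $1/q$. The total weight is at most $b_d(\lambda')+1/n$. For the disjoint rule, use $e^{\mathrm{dis}}$, an integral cover, and $q=1$.

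**Lists.** For retained $k$, the point $z(k)=(k-r\mathbf 1)^+/n$ lies in $P_d$. Each copy lists the retained $k$ for which $z(k)$ lies in its tile. Every retained vector is then listed at least $q$ times. Delete copies with empty lists. To each remaining list add one *reserve* vector, obtained from a listed vector by lowering coordinates, not below $k_0$, until their sum is at most $\nu n-r$. The total decrease is at most $2r$, and the reserve vector is again retained.

**Assignment.** Number the copies $0,\dots,q'-1$. Assign an observation $i$ in retained block $k$ to the first $q$ copies that list $k$, in cyclic order starting at $i\bmod q'$. The *piece* of a copy is the set of observations assigned to it.

With weight $1/q$ on each piece, every observation in a retained block receives weight exactly one. The reserve vectors will ensure that Lemma 1(3) applies to every piece.

## B. Proofs

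The symbol $\kappa$ denotes a quantity $(\log N)^{O(1)}$ that may change between occurrences. By (A1) and (A2), utilities are $O(\log N_0)$ on $\Theta$. Hence all choice probabilities are at least $1/\kappa$, and
$$
1/\kappa\le\ell_i^0\le O(\log\log N).\tag{6}
$$
By Bernstein's inequality and a union bound, with high probability every grid box $Q$ contains
$$
N\operatorname{vol}(Q)+O\big(\sqrt{N\operatorname{vol}(Q)\log N}+\log N\big)\tag{7}
$$
observations. On this event, the true tree is feasible and every feasible leaf has all sides at least $\eta/2$.

### B.1 Proof of Proposition 1

Let $(\ell_i)$ attain $V(S)$. For weights feasible in (2),
$$
V(S)=\sum_{i\in S}\ell_i\ge\sum_Ew_E\sum_{i\in E}\ell_i\ge\sum_Ew_EV(E).
$$
If $S\in\mathcal C$, then $w_S=1$ gives equality. Now enlarge the model to all $\ell\ge0$ with $\sum_{i\in E}\ell_i\ge V(E)$ for every $E\in\mathcal C$. Minimizing $\sum_{i\in S}\ell_i$ over this set is the linear programming dual of (2). ∎

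### B.2 Proof of Lemma 1

Condition on the features, so that the catalog is fixed. In this proof, the exponent of $\kappa$ does not depend on $m$. Write $\pi^0_{ij}$ for the true probabilities and $\Delta_{ij}(\theta)$ for the utility under $\theta$ minus the true utility.

**Part 1.** We use the standard Hellinger bound on likelihood ratios (see Wong and Shen 1995). With expectation over prices, let
$$
h_i(\theta)=1-\mathbb E\sum_{j=0}^J\sqrt{\pi^0_{ij}\pi_{ij}(\theta)},\qquad h_E=\sum_{i\in E}h_i.
$$
Independence gives $\mathbb E\exp\{(\mathcal L_E^0-\mathcal L_E(\theta))/2\}\le e^{-h_E(\theta)}$. Apply Markov's inequality to every catalog set and every point of a sup-norm $N^{-2}$-net of $\Theta$. The net has $e^{O(N_0\log N)}$ points, and $\mathcal L_E$ and $h_E$ are $O(N)$-Lipschitz. With high probability, therefore,
$$
\mathcal L_E^0-\mathcal L_E(\theta)\le\kappa-2h_E(\theta)\qquad(E\in\mathcal K,\ \theta\in\Theta).\tag{8}
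$$
Probabilities are at least $1/\kappa$, and $u_{ij}=\log(\pi_{ij}/\pi_{i0})$. Hence
$$
\kappa h_i(\theta)\ge\sum_{j=1}^J\mathbb E\,\Delta_{ij}(\theta)^2\ge\frac{\|\gamma-\gamma^0(i)\|_2^2}{12A^2},\tag{9}
$$
where $\gamma^0(i)$ is the true sensitivity of customer $i$. The second inequality uses the variance of the prices. If $E$ is not pure, any $\gamma$ is at distance at least $N_0^{-A}/2$ from the sensitivity of one of its two most represented segments. Thus $h_E\ge\operatorname{mix}(E)/\kappa$, and (8) proves part 1.

**Part 2.** Let $E$ be pure, with true parameter $\theta^0$. The gradient of $\mathcal L_E$ in $\alpha$ at $\theta^0$ has entries $g_j=\sum_{i\in E}(\pi^0_{ij}-\mathbb I\{y_i=j\})$. Fix one $i\in E$ and condition on the other observations.

For each value of $y_i$, the condition $\|g\|_\infty\le\zeta$ confines each product probability of customer $i$ to an interval of length $2\zeta$. Inverting $u_{ij}=\log(\pi_{ij}/\pi_{i0})$ confines each price to an interval of length $\kappa\zeta$. Therefore
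$$
\Pr(\|g\|_\infty\le\zeta)\le(J+1)(A\kappa\zeta)^J.
$$
Choose an inverse polylogarithmic $\zeta\le N_0^{-A}$ with $A\kappa\zeta\le e^{-3}$. The bound is then at most $e^{-N_0}$, so $\|g\|_\infty>\zeta$ for all pure catalog sets with high probability. Move an intercept with $|g_j|>\zeta$ by $\zeta/|E|$ against its gradient. The step stays in $\Theta$, and the second derivative is at most $|E|$. This gives $G(E)\ge\zeta^2/(2|E|)$.

**Part 3: the score.** Let $E$ be pure with $|E|\ge m$, where $m\ge N_0^2$ is a sufficiently large power of $\log N$. Let $H(\theta)$ be the Hessian of $\mathcal L_E$ in the $2J$ coordinates $(\alpha,\gamma)$, and put $H=H(\theta^0)$. These matrices do not depend on the choices. For a direction $v$,
$$
v^\top Hv\ge\sum_{i\in E}\sum_{j=1}^J\pi^0_{i0}\pi^0_{ij}(v_{\alpha_j}-v_{\gamma_j}p_{ij})^2.
$$
By Hoeffding's inequality, all sample price variances on $E$ are bounded below by a constant, except with probability $O(J)e^{-\Omega(m)}$. Condition also on such prices. Then $H\succeq(|E|/\kappa)I$.

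Let $\xi$ be the $(\alpha,\gamma)$-gradient of $\mathcal L_E$ minus its conditional expectation. The choices enter $\mathcal L_E$ through a term linear in $\theta$, so $\xi$ does not depend on $\theta$. It equals the gradient at $\theta^0$ and has covariance $H$. Put $Z=\|H^{-1/2}\xi\|_2$.

We use the following case of Klein and Rio (2005, Theorems 1.1 and 1.2). If $Z$ is the norm of a sum of independent centered vectors, each of norm at most $\tau$ and with total covariance $I$, then
$$
\Pr(|Z-\mathbb EZ|\ge x)\le2\exp\{-x^2/(2+4\tau\mathbb EZ+3\tau x)\}.
$$
Here $\mathbb EZ^2=2J$, and we may take $\tau=1/N_0$ when $m$ is large. Hence $\operatorname{Var}Z=O(1)$. Since $2J=N_0-F$, we obtain, except with probability $e^{-\Omega(N_0)}$,
$$
|Z^2-N_0|\le\delta N_0/2.\tag{10}
$$

**Part 3: localization.** For a sufficiently large polylogarithmic $\kappa_0$ that does not depend on $m$, define the convex set
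$$
\mathcal U=\Big\{\theta\in\mathbb R^{N_0}:\sum_{i\in E}\sum_j\Delta_{ij}(\theta)^2\le\kappa_0\Big\}.
$$
On $\mathcal U$, we have $\|H(\theta)-H\|=O(\sum_i\max_j|\Delta_{ij}|)=O(\sqrt{|E|\kappa_0})$. For large $m$, it follows that
$$
(1-o(1))H\preceq H(\theta)\preceq(1+o(1))H\qquad(\theta\in\mathcal U).\tag{11}
$$

**Part 3: the lower estimate.** The step $v=-H^{-1}\xi$ satisfies $\|v\|_2^2\le\kappa/|E|$. Starting from $\theta^0$, it stays in both $\mathcal U$ and $\Theta$. By (11), $G(E)\ge(1-o(1))Z^2/2$.

**Part 3: the upper estimate.** Let $\hat\theta$ attain $V(E)$. Since $G(E)\ge0$, inequality (8) gives $h_E(\hat\theta)\le\kappa$. The square of an affine function on an interval is at most four times its mean square. Thus (9) gives $\sum_{i,j}\Delta_{ij}(\hat\theta)^2\le\kappa_0/2$. Round $\hat\beta$ to $N^{-2}\mathbb Z^F$. The resulting $\tilde\theta$ lies in $\mathcal U$, its loss differs by $o(1)$, and its $\beta$ belongs to a fixed set of $N^{O(1)}$ values.

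For each such $\beta$, let $\theta_\beta$ minimize the conditional expectation of $\mathcal L_E$ over the corresponding section of $\mathcal U$, if this section is nonempty. The section is compact because $H\succ0$. The point $\theta_\beta$ does not depend on the choices, so its likelihood ratio has mean one. Except with probability $N^{O(1)}e^{-\delta N_0/8}$, all these points satisfy
$$
\mathcal L_E(\theta_\beta)\ge\mathcal L_E^0-\delta N_0/8.
$$
Write $\tilde\theta=\theta_\beta+v$ within its section. First-order optimality of $\theta_\beta$ and (11) give
$$
\mathcal L_E(\tilde\theta)-\mathcal L_E(\theta_\beta)\ge\xi^\top v+\frac{1-o(1)}2v^\top Hv\ge-\frac{1+o(1)}2Z^2.
$$
Hence $G(E)\le\delta N_0/8+(1+o(1))Z^2/2+o(1)$. The two estimates and (10) prove part 3 for $E$. All failure probabilities specific to $E$ are $e^{-\Omega(N_0)}$, so a union bound covers the catalog. ∎

### B.3 Proof of Lemma 2

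Let $\mathcal L^0=\sum_i\ell_i^0$. By Lemma 1(3), each leaf of a feasible tree adds at least $\{\lambda-(1+\delta)/2\}N_0>0$ to its true loss. Therefore
$$
\mathrm{OPT}\ge\mathcal L^0+\{\lambda-(1+\delta)/2\}N_0.
$$
Let $\bar w$ collect the optimal weights before small sets are omitted. Substituting $V(E)=\mathcal L_E^0-G(E)$ in (3) gives
$$
\sum_i\{1-\bar w(i)\}\ell_i^0+\sum_E\bar w_EG(E)\le\{1+\delta+2\lambda(K-1)\}N_0/2.\tag{12}
$$
All terms on the left are nonnegative. Keeping only sets with $|E|\ge m$ and applying Lemma 1(3) proves the first inequality in (4).

Smaller sets satisfy $G(E)\ge|E|/(\kappa m^2)$ by Lemma 1(2). Moreover,
$$
\sum_i\{1-w(i)\}=\sum_i\{1-\bar w(i)\}+\sum_{|E|<m}\bar w_E|E|.
$$
By (6) and (12), both terms are polylogarithmic. ∎

### B.4 Proof of Proposition 2

Choose $h\in(0,1/4]$ with $(1/2-h)^D>\eta$. Let $I$ be the set of grid points within $h$ of $1/2$, so that $|I|\ge hB$ for large $B$. For $d\le D$ and $t\in I^d$, let $T_t$ be the full tree that splits feature $f$ at $t_f$ on level $f$. By (7), all these trees are feasible. One leaf of $T_t$ is $S_t=\{x:x_f\le t_f,\ f\le d\}$.

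Take $d=D$ and consider the sets with positive weight in the bound for $S_t$. Their total weight is at most $1/\eta$. They lie inside $S_t$ as boxes, because an overhanging part would have volume $\Omega(1/B)$ and would contain observations.

Fix a power of two $\omega\le\eta/2$. Let $Q=\{x:t_f-\omega<x_f\le t_f,\ f\le D\}$, and let $Q_f$ be its part with $x_f>t_f-1/B$. Let $a(E)$ be the fraction of the volume of $Q$ occupied by $E$. If $E$ reaches the face $x_f=t_f$, its side contains $(t_f-\omega,t_f]$, so it occupies the same fraction of $Q_f$. Otherwise it misses $Q_f$.

By (7), these volume fractions agree with sample fractions up to $o(1)$. Each $Q_f$ has $\Omega(N/B)$ observations. The constraint $w(i)\le1$ and Lemma 2 therefore give
$$
\sum_Ew_Ea(E)\le1+o(1),\qquad
\sum_{E\text{ reaching face }f}w_Ea(E)\ge1-o(1)\quad(f\le D).
$$
If no set reached all $D$ faces, summing over $f$ would give $D-o(1)\le D-1+o(1)$. Thus the certificate contains a box with upper endpoints $t_1,\dots,t_D$ for every $t\in I^D$. These boxes give distinct sets of observations, so $W\ge\eta(hB)^D$. ∎

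### B.5 Proof of Theorem 1(i)

Choose $\delta$ with $(1+\delta)/(1-\delta)^2\le1+\varepsilon/2$. Fix a sample satisfying (7) and Lemma 2, a certificate of work $W$, and $d\le D$. Define $s$ by
$$
B^s=Wn^{2d}.
$$
We extract a cover from the weights of one tree $T_t$ of Section B.4.

**Random tests.** Draw $t$ uniformly from $I^d$, and let $w$ be the weights of Lemma 2 for $T_t$. We describe the tests for $S_t$. The other leaves are treated by reflection.

Call $k\in\{2,\dots,n\}^d$ a *test vector* if $|k|\le\nu n-r$. For each test vector, draw an observation $i_k$ uniformly from the box
$$
\{x:t_f-2^{-k_f}<x_f\le t_f,\ f\le d\}\subseteq S_t.
$$
By (7), this box contains at least $N2^{-|k|-1}\ge2^{r-1}$ observations. Lemma 2 and Markov's inequality give
$$
\Pr\{w(i_k)<1-\delta\}\le\kappa2^{-r}.\tag{13}
$$

**Anchors.** For a fitted set $E$, let $c_f(E)$ be the least grid point that is at least $\max_{i\in E}x_{if}$. If $E\subseteq S_t$, then $c(E)\le t$. In this case, define $M(E)\in[0,1]^d$ by
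$$
B^{-M_f(E)}=\max\{t_f-c_f(E),\,1/B\}.
$$
If $i_k\in E$, then $M(E)\ge k/n$. Call test $k$ *exceptional* if some fitted $E\subseteq S_t$ contains $i_k$ and has $|M(E)-k/n|>s$. The last inequality is equivalent to
$$
\prod_{f\le d}B^{1-M_f(E)}<X:=B^{d-s}2^{-|k|}.
$$

Fix $E$. Each factor in this product is an integer in $[1,B]$ and arises from at most two values of $t_f\ge c_f(E)$. At most $X(1+\log B)^{d-1}$ such integer tuples have product below $X$. Moreover, each value of the pair $(t,i_k)$ has probability at most $(hB)^{-d}2^{|k|+1}/N$. Summing over the fitted sets yields
$$
\Pr\{k\text{ is exceptional}\}
\le\sum_E|E|\,2^dX(1+\log B)^{d-1}\frac{2^{|k|+1}}{(hB)^dN}
=O(WB^{-s}n^{d-1})=O(n^{-d-1}).\tag{14}
$$

There are at most $2^dn^d$ tests over all leaves. By (13) and (14), some outcome has $w(i_k)\ge1-\delta$ for every test and no exceptional test. Fix this outcome and a leaf of least total weight. Give the tile $\Delta(M(E),s)$ weight $w_E/(1-\delta)$ for each set $E$ used in that leaf. These tiles cover every point $k/n$ with $k$ a test vector. By (4), their total weight is at most
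$$
(1+\varepsilon/2)\,b_d(\lambda)\le b_d(\lambda)+\varepsilon\lambda\le b_d((1+\varepsilon)\lambda).
$$
Under the disjoint rule, $w(i_k)>0$ implies $w(i_k)=1$, so unit weights suffice.

**Extension to $P_d$.** For $z\in P_d$, put $k_f=\max\{2,\lfloor nz_f\rfloor-r-2d\}$. This is a test vector, and $\|nz-k\|_\infty\le r':=r+2d+2$. Raise every anchor coordinate by $r'/n$, stopping at one, and increase the size to $s+2dr'/n$. Each tile that contained $k/n$ now contains $z$. Hence
$$
s+2dr'/n\ge s_d\big(b_d((1+\varepsilon)\lambda)\big).
$$
Since $W=B^s/n^{2d}$ and $B^{2dr'/n}=2^{2dr'}$ is polylogarithmic, maximizing over $d$ completes the proof. ∎

### B.6 Proof of Theorem 1(ii)

**Exactness.** Each repetition of Step 3 fits a new leaf, so the algorithm terminates. The returned tree minimizes a valid lower bound and attains it. It is therefore optimal.

The grid boxes, together with the pieces for all pairs $(R,S)$ of grid boxes allowed in Appendix A, form a catalog of size $N^{O(1)}$. Apply Lemma 1 to it with $\delta=\varepsilon/4$.

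**Leaves that cross a true boundary.** Step 1 has work at most $(n+3)^F$. Every grid box $S$ is a disjoint union of at most $(2n)^F$ dyadic boxes. By Lemma 1(1),
$$
\underline V(S)\ge\mathcal L_S^0-\kappa.\tag{15}
$$

Suppose a feasible leaf $S$ is not contained in a segment. Descend the true tree to the first split that cuts $S$. Form a box $Q\subseteq S$ from the two grid intervals adjacent to this threshold and from dyadic intervals of length at least $\eta/8$ in the other coordinates. Step 1 fits $Q$. Each half of $Q$ contains $\Omega(N/B)$ observations, no segment meets both halves, and there are at most $2^D$ segments. Thus $\operatorname{mix}(Q)=\Omega(N/B)$. Decomposing $S\setminus Q$ into $O(n^F)$ dyadic boxes gives
$$
\underline V(S)\ge\mathcal L_S^0+N/(B\kappa)-\kappa.\tag{16}
$$

The true tree costs at most $\mathcal L^0+2^D\lambda N_0$. Since $\nu>1$, inequalities (15) and (16) give a strictly larger bound to every tree with a crossing leaf. Hence $T_1$ refines the true segmentation, and every segment is among the boxes $R$ of Step 2.

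**Bounds inside a segment.** Consider a segment $R$ and a feasible leaf $S\subsetneq R$ with $d$ faces. The piece of copy $a$ contains every observation $i\equiv a\pmod{q'}$ in its reserve block. Their number is binomial with mean $\Omega(2^r/q')$. The number $q'$ has a polylogarithmic bound independent of $r$, so the mean is at least $2m$. By Chernoff's inequality, with high probability all pieces have at least $m$ observations.

The blocks that are not retained have total volume $O(n^d2^{-r}/N)\le1/N$. They contain at least $x$ observations with probability at most $1/x!$. With high probability, for all pairs $(R,S)$, they therefore contain $O(\log N/\log\log N)$ observations. By (6), these observations have total loss $O(\log N)=o(N_0)$. Giving each piece weight $1/q$ and applying Lemma 1(3) yields
$$
\underline V(S)\ge\mathcal L_S^0-(1+\delta)\,b_d(\lambda')N_0/2-o(N_0).\tag{17}
$$

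**Refinements of the true tree.** Suppose a feasible tree has no crossing leaf and divides a segment $R$ into $K\ge2$ leaves. Restrict the tree to $R$ and remove splits that do not cut the current region. This gives a binary tree with the same $K$ leaves. Their depths $d_S\le D$ satisfy Kraft's equality $\sum_S2^{-d_S}=1$, so
$$
\sum_Sb_{d_S}(\lambda')=1+2\lambda'(K-1).
$$
Leaf $S$ has at most $d_S$ faces, and $b_d(\lambda')$ is nondecreasing in $d$. Also $V(R)\le\mathcal L_R^0-(1-\delta)N_0/2$. Summing (17) gives
$$
\sum_S\{\underline V(S)+\lambda N_0\}-\{V(R)+\lambda N_0\}
\ge\big[(K-1)\{\lambda-(1+\delta)\lambda'\}-\delta-o(1)\big]N_0
\ge\{\varepsilon/2-o(1)\}N_0.
$$
The right side is positive. After Step 2, the true segmentation is therefore the only minimizer of the left side of (3). Its leaves have been fitted, so Step 3 stops immediately.

**Work of Step 2.** There are $O(1)$ boxes $R$ and patterns, and polylogarithmically many copies. Fix one of each. Let $M$ be the anchor of the copy, and put $\bar k_a=\min\{n,nM_a+r\}$ for each face $a$. Every vector $k$ on its list, including the reserve vector, satisfies
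$$
k\le\bar k,\qquad|\bar k-k|\le sn+(d+2)r.
$$
The piece depends on the thresholds $t_a$ only through the integers $\lfloor2^{\bar k_a}t_a\rfloor$, after reflection where needed.

If a given observation lies in block $k$, each $t_a$ is within $O(2^{-k_a})$ of the corresponding feature value. This leaves $O(2^{|\bar k-k|})$ possibilities for those integers. Summing over the list, the observation belongs to
$$
O\big(n^d2^{sn+(d+2)r}\big)=B^{e(\lambda')}(\log N)^{O(1)}
$$
distinct pieces of this copy. Work is the average number of fitted sets containing an observation, which proves the bound. When $q=1$, every decomposition above is disjoint, so the same proof applies with $e^{\mathrm{dis}}$. ∎

### B.7 Proof of Corollary 1

A single tile gives $s_d(b)\le d\le D-1$ for $d<D$. It thus suffices to study $d=D$. Every budget inequality below is strict and persists under the factors $1\pm\varepsilon$ for small $\varepsilon$. Let $\mathbf e_f$ denote the coordinate vectors.

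**Part 1.** Here $b_D(\lambda)<2$, so an integral cover has one tile. That tile contains $0$ and every $\mathbf e_f$, and hence has size at least $D$. If $\nu\ge D$, then $P_D$ contains $0$ and $\mathbf 1$. No tile of size below $D$ contains both, so a fractional cover by such tiles has weight at least two.

**Part 2.** Let $\sigma=\min\{1/2,1-\nu/D\}$ and use tiles of size $D-\sigma$. Give anchor $\mathbf 1$ weight $1-1/D$, and give each anchor $\mathbf 1-\sigma\mathbf e_f$ weight $1/D$. A point with $|z|<\sigma$ lies in all of the last $D$ tiles. Any other point of $P_D$ lies in the first tile. It also lies in one of the others, since $\min_fz_f\le\nu/D\le1-\sigma$. The total weight is $2-1/D<2-2^{-D}=b_D(1)$.

**Part 3.** Let $a=D/(D+1)$, so that $Da=D-a=D^2/(D+1)$. The two tiles of this size anchored at $\mathbf 1$ and $a\mathbf 1$ cover the cube. Now consider smaller tiles and the $D+1$ points $0,a\mathbf e_1,\dots,a\mathbf e_D$. A tile containing $\mathbf 1$ contains none of these points, and no tile contains all of them. Any cover by smaller tiles therefore has weight at least $1+(D+1)/D=2+1/D$. ∎

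### B.8 Proof of Corollary 2

A tile has volume $s^d/d!$, so every cover has weight at least $d!\operatorname{vol}(P_d)/s^d$.

Conversely, fix an integer $q\ge d$ and take as anchors all points of $(s/q)\mathbb Z^d$ in $P_d+[0,s]^d$. Each $z\in P_d$ lies in at least $\binom qd$ of these tiles: round $z$ up to the lattice and add any nonnegative lattice vector of at most $q-d$ steps. Give every tile weight $1/\binom qd$. Clipping anchor coordinates at one preserves the cover. As $s\to0$, its weight is
$$
(1+o(1))\operatorname{vol}(P_d)\,(q/s)^d\Big/\binom qd.
$$
Letting $q\to\infty$ shows that $s_d(b)\sim\{d!\operatorname{vol}(P_d)/b\}^{1/d}$ as $b\to\infty$. Since $b_d(\lambda)\sim2\lambda(1-2^{-d})$, the term $d=D$ dominates (5), which gives the formula for $e$. Each tile contains a cube of side $s/d$, so $e\le e^{\mathrm{dis}}=O(\lambda^{-1/D})$.

Under BIC, $2\lambda=\log N$ and $\log B\sim(\log N)/\nu$. For $D\ge2$, the polylogarithmic factors in Theorem 1 change $\log W$ by $o((\log N)^{1-1/D})$. The theorem then gives the lower and upper constants $c(1+\varepsilon)^{-1/D}$ and $c(1-\varepsilon)^{-1/D}$. Letting $\varepsilon$ tend to zero sufficiently slowly proves the claim for the fractional rule. The same substitution with $e^{\mathrm{dis}}$ proves it for the disjoint rule. ∎
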